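# NEWTON'S METHOD FOR METRICALLY REGULAR INCLUSIONS WITH POLYLOGARITHMIC DEPENDENCE ON THE CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $0\in f(x)+F(x)$ between the Euclidean spaces $\mathbb R^n$ and $\mathbb R^m$. Here $F$ has closed graph and is globally metrically regular with a constant $\kappa$, $f$ is Lipschitz with a constant $L$, and $\gamma:=1-\kappa L>0$. The iteration behind the Lyusternik–Graves theorem may need about $\gamma^{-1}\log(1/\varepsilon)$ steps to reduce the residual by a factor $\varepsilon$. We construct a Newton-type method whose cost is polynomial in $n$, $\log(1/\gamma)$, and $\log(1/\varepsilon)$. The cost counts evaluations of $f$ and partially linearized inclusions. Any solution of such an inclusion which passes an explicit proximity test may be accepted. Neither smoothness, convexity, nor uniqueness of solutions is assumed. We also show that no such bound holds, even in $\mathbb R^4$, if the ball of operators approximating $f$ is replaced by a general compact convex set with metrically regular linearizations.

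**Key words.** generalized equation, metric regularity, Lyusternik–Graves theorem, Newton method, path following, oracle complexity

**AMS subject classifications.** 49J53, 65K15, 65Y20, 90C30

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ be a mapping known only through its values, and let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be a given set-valued mapping with closed graph. This paper concerns the cost of the following problem:
$$\text{Find } x\in\mathbb R^n \text{ such that } 0\in f(x)+F(x). \tag{1.1}$$

Suppose that $F$ is globally metrically regular with a constant $\kappa$, that $f$ is Lipschitz with a constant $L$, and that $\gamma:=1-\kappa L>0$. Then $f+F$ is metrically regular with the constant $\kappa/\gamma$, and (1.1) has a solution. This principle goes back to Lyusternik, Graves [9], and Milyutin [7]; see also [3, 8, 13, 16]. Its proof is an algorithm: take for $x_{k+1}$ a point of $F^{-1}(-f(x_k))$ nearest to $x_k$. Each step multiplies the residual by at most $1-\gamma$, and linear examples show that this is sharp.

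Adly, Cibulka, and Ngai [1] used stability results of this kind to study Newton-type schemes. Their global result [1, Theorem 6.3] gives linear convergence when the approximation error is well below the threshold of stability. Because the auxiliary inclusions have many solutions, their theorems assert only that *some* iterative sequence converges. They conclude by asking for proximity conditions which single out good sequences.

We give such a condition for the global problem. We then use it to improve the dependence on $1/\gamma$ exponentially, in the whole range $\kappa L<1$. Starting from $(x_0,y_0)\in\operatorname{gph}F$, our method solves partially linearized inclusions
$$0=b_k+H_kx_{k+1}+y_{k+1},\qquad y_{k+1}\in F(x_{k+1}), \tag{1.2}$$
where $b_k\in\mathbb R^m$ and the matrix $H_k$ satisfies $\kappa\|H_k\|<1$. It accepts any solution such that
$$\|x_{k+1}-x_k\|\le\kappa\|y_{k+1}-y_k\|. \tag{1.3}$$
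Such a solution always exists (Theorem 3.1). Our main result, Theorem 5.1, shows how to compute $b_k$ and $H_k$ from values of $f$ when the norms are Euclidean. Then *every* resulting sequence reduces the residual by a factor $\varepsilon$ within
$$O\Big(n^{12}\log\frac{2n}{\gamma\varepsilon}\Big)$$
steps, and each step uses $O(n^3\log(2n/\gamma))$ evaluations of $f$. The work needed to solve (1.2)–(1.3), which does not involve $f$, is not counted. The exponents of $n$ have not been optimized.

When $F^{-1}$ is single-valued, (1.1) is a fixed point problem for a contraction, and bounds logarithmic in $1/\gamma$ are known. For the Euclidean norm they are due to Sikorski, Tsay, and Woźniakowski [18] and to Huang, Khachiyan, and Sikorski [12]. Other $\ell_p$-norms are treated in [5, 6, 11]. The methods of [5, 11, 12, 18] repeatedly cut down a set containing the unique solution.

This argument is not available under metric regularity, since different cuts may retain different solutions and their intersection may retain none. Nor can one pass to a selection of $F^{-1}$. The mapping $F(z)=z^2/|z|$, $F(0)=0$, of the complex plane is metrically regular with $\kappa=1$, but its inverse has no continuous selection. Complexity questions for set-valued contractions are studied in [20]. We know of no earlier bound for (1.1) that is polylogarithmic in $1/\gamma$ and allows a general metrically regular $F$.

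Our method does not localize a solution. It relies on the invariance of the hypotheses under the linear maps preserving the indefinite form $\|x\|^2-\kappa^2\|y\|^2$. We maintain a simplex which is regular with respect to this form, has its center on the graph of $-F$, and has its vertices almost on the graph of $f$. In the coordinates defined by the simplex, $f$ contracts at the scale of the simplex by an amount depending only on $n$. This allows us to shrink the simplex at a rate independent of $\gamma$.

Describing nonexpansive and monotone mappings by an indefinite form is classical [15, 19]. Following a path in coordinates adapted to the current point is an idea from interior-point methods [17], and the damping in Section 4 is that of Browder [4].

The Lipschitz condition says that $f(x)\in f(u)+\mathcal H(x-u)$, where $\mathcal H$ is a ball of matrices. In [1, Theorem 4.3], a general compact set of operators $H$ is allowed, provided that each partial linearization is metrically regular. Theorem 6.1 shows that this is not enough for a polylogarithmic bound, even if the set is convex, the regularity is global, and $n=m=4$.

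Section 2 fixes the notation. Section 3 proves the invariance of the hypotheses, and Section 4 shows how to correct a simplex. Section 5 contains the main result and Section 6 the lower bound.

## 2. Mathematical background

We write $\|\cdot\|$ for Euclidean norms and the induced operator norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The closed ball with center $x$ and radius $r$ is $\mathbb B[x,r]$. All constants hidden in $O(\cdot)$ are absolute, and arithmetic is exact.

A mapping $F$ is *globally metrically regular* with a constant $\kappa>0$ if
$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\quad\text{for all }(x,y)\in\mathbb R^n\times\mathbb R^m.$$
A *Newton step* is the computation of some pair $(x_{k+1},y_{k+1})$ satisfying (1.2) and (1.3). The following premise is in force through Section 5.

**Standing assumptions.** The mapping $F$ has nonempty closed graph and is globally metrically regular with a constant $\kappa$. The mapping $f$ is Lipschitz on $\mathbb R^n$ with a constant $L$, and $\gamma:=1-\kappa L>0$.

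Multiplying $f$ and $F$ by $\kappa$, we assume in all constructions and proofs that $\kappa=1$ and $L=1-\gamma$. Put $Z:=\mathbb R^n\times\mathbb R^m$ and $\Gamma:=\operatorname{gph}(-F)$. Problem (1.1) asks for a point of $\Gamma\cap\operatorname{gph}f$. Since $\Gamma$ is closed, metric regularity gives the following property:
$$\text{if }(x,v)\in\Gamma\text{ and }v'\in\mathbb R^m,\text{ then }(x',v')\in\Gamma\text{ for some }x'\text{ with }\|x'-x\|\le\|v'-v\|. \tag{2.1}$$

For $z=(x,v)$ and $z'=(x',v')$ in $Z$, set
$$[z,z']:=\langle x,x'\rangle-\langle v,v'\rangle,\qquad Q(z):=[z,z].$$
The $n$-dimensional subspaces $P$ on which $Q$ is positive definite are exactly the graphs of matrices $H$ with $\|H\|<1$. The complement of $P$ with respect to $[\cdot,\cdot]$ is $N=\{(H^Ty,y):y\in\mathbb R^m\}$, and $Q$ is negative definite on $N$.

We call the decomposition $Z=P\oplus N$ a *frame* and write $z=z_P+z_N$. Both $P$ and $N$ are Euclidean spaces under the norm $|z|:=|Q(z)|^{1/2}$, and $Q(z)=|z_P|^2-|z_N|^2$. On each of them, the supremum of $\|z\|/|z|$ equals
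$$M:=\Big(\frac{1+\|H\|^2}{1-\|H\|^2}\Big)^{1/2},$$
which we call the *distortion* of the frame. Since $|[z,z']|\le\|z\|\|z'\|$, we have
$$\|z\|\le M(|z_P|+|z_N|),\qquad \max\{|z_P|,|z_N|\}\le M\|z\|\quad\text{for all }z\in Z. \tag{2.2}$$

Fix vertices $a_0,\dots,a_n\in\mathbb R^n$ of a regular simplex, with $\|a_i\|^2=n$ and $\langle a_i,a_j\rangle=-1$ for $i\ne j$. Let $\mathbb E_i$ denote the average over $i=0,\dots,n$. Then $\mathbb E_ia_i=0$ and $\mathbb E_ia_ia_i^T=I$. Any $n+1$ points of a Euclidean space can be written uniquely as $w+Ca_i$, with a vector $w$ and a linear map $C$, and
$$\mathbb E_i\|w+Ca_i\|^2=\|w\|^2+\|C\|_{\rm HS}^2. \tag{2.3}$$
We shall also use the inequality
$$\max_j\langle u,a_j\rangle\ge\|u\|/\sqrt n\quad\text{for all }u\in\mathbb R^n. \tag{2.4}$$
To see it, denote the maximum by $\mu$ and average the inequalities $(\mu-\langle u,a_i\rangle)(\langle u,a_i\rangle+\sqrt n\|u\|)\ge0$.

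## 3. Stability of metric regularity under a change of frame

We first show that (2.1) holds in every frame, with no loss in the constant.

**Theorem 3.1.** *Let $(x,y)\in\operatorname{gph}F$, $b\in\mathbb R^m$, and $H\in\mathbb R^{m\times n}$ with $\kappa\|H\|<1$. Then there is $(x',y')\in\operatorname{gph}F$ such that*
$$b+Hx'+y'=0\quad\text{and}\quad\|x'-x\|\le\kappa\|y'-y\|.$$
*Equivalently, for any frame $P\oplus N$, any $p\in\Gamma$, and any $w\in N$, there is $p'\in\Gamma$ with $(p'-p)_N=w$ and $Q(p'-p)\le0$.*

*Proof.* The map $(x,v)\mapsto v-Hx$ has the kernel $P=\operatorname{gph}H$ and maps $N$ bijectively onto $\mathbb R^m$. Hence the two statements are equivalent. We prove the second one.

Fix $\mu>1$. The function
$$\varphi(z):=\big(|(z-p)_P|^2+(\mu-1)^2\big)^{1/2}+\mu\,|(z-p)_N-w|$$
is continuous and coercive, so it attains its minimum over $\Gamma$ at some point $z$.

Suppose that $(z-p)_N\ne w$. Then $\varphi$ is differentiable at $z$, and $\varphi'(z)h=[d,h]$ for a vector $d$ with $|d_P|<1$ and $|d_N|=\mu$. Thus $Q(d)<0$, that is, $d=(d_1,d_2)$ with $\|d_1\|<\|d_2\|$. By (2.1), for each $t>0$ there is $h_t=(x_t,td_2)$ with $z+h_t\in\Gamma$ and $\|x_t\|\le t\|d_2\|$. Consequently,
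$$\varphi(z+h_t)-\varphi(z)\le-t\|d_2\|(\|d_2\|-\|d_1\|)+o(t).$$
The right-hand side is negative for small $t$, a contradiction.

Therefore $(z-p)_N=w$ and $|(z-p)_P|\le\varphi(z)\le\varphi(p)=\mu-1+\mu|w|$. Any cluster point of these minimizers as $\mu\downarrow1$ has the required properties. $\square$

**Remark 3.2.** (i) One way to perform a Newton step is to minimize $\|x'-x\|^2-\kappa^2\|b+Hx'+y\|^2$ over the solutions $x'$ of $0\in b+Hx'+F(x')$. This is a projection onto the solution set in the metric defined by $I-\kappa^2H^TH$.

(ii) Theorem 3.1 implies the usual constant $\kappa/(1-\kappa\|H\|)$ of metric regularity of $H+F$. Its proof is the penalization argument familiar from infinitesimal criteria for regularity [13].

The graph of a contraction also remains a graph in every frame. The next lemma shows how to evaluate it, using the ellipsoid argument of [18].

**Lemma 3.3.** *Let $g:\mathbb R^n\to\mathbb R^m$ be Lipschitz with the constant $1-\gamma$, let $P\oplus N$ be a frame, and let $z\in Z$. Then there is exactly one $s\in\operatorname{gph}g$ with $s-z\in N$. Given $R\ge\|s-z\|$ and $\eta\in(0,R]$, one can compute $\tilde s$ with $\|\tilde s-s\|\le\eta$ from $O(n^2\log(2R/(\gamma\eta)))$ values of $g$.*

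*Proof.* Write $z=(z_1,z_2)$. A point $s=(x,g(x))$ satisfies $s-z\in N$ if and only if $x$ is a fixed point of
$$T(x):=z_1+H^T(g(x)-z_2).$$
This mapping is a contraction with the constant $1-\gamma$. Let $x^*$ be its fixed point and put $\eta':=\gamma\eta/2$. It suffices to find $x$ with $\|x-T(x)\|\le\eta'$. Indeed, then $\|x-x^*\|\le\eta/2$, and we take $\tilde s:=(x,g(x))$.

Let $x$ be such that $d:=x-T(x)$ has norm greater than $\eta'$. The inequality $\|T(x)-x^*\|\le\|x-x^*\|$ gives $\langle d,x-x^*\rangle\ge\|d\|^2/2$. Hence the half-space $\{x':\langle d,x-x'\rangle\ge0\}$ contains $\mathbb B[x^*,\eta'/2]$.

Run the central-cut ellipsoid method with these cuts, starting from $\mathbb B[z_1,2R]$. Each cut multiplies the volume by at most $e^{-1/(2n+2)}$ [10, Chapter 3], and every ellipsoid contains $\mathbb B[x^*,\eta'/2]$. So at most $2n(n+1)\log(4R/\eta')$ cuts are made. $\square$

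## 4. Newton's method on inscribed simplices

In this section $g:\mathbb R^n\to\mathbb R^m$ is Lipschitz with a constant $1-\gamma'$, where $\gamma\le\gamma'\le1$. We use the constants
$$K:=30000\,n^5,\quad \delta:=\frac1{5000\,n^{7/2}},\quad \tau:=\frac1{8K\sqrt n},\quad \lambda:=1-\frac1K,\quad \xi:=\frac{\tau}{4K}.$$
They satisfy
$$K\delta=6n^{3/2},\qquad 8K\delta^3\le\tau/2,\qquad (K+1)\xi\le\tau/2,\qquad 1/3\le\lambda^K\le1/2. \tag{4.1}$$

**Definition 4.1.** A *simplex* of radius $r>0$ is a pair $\sigma=(p,A)$, where $p\in\Gamma$ and $A:\mathbb R^n\to Z$ is a linear map such that $Q(Au)=r^2\|u\|^2$ for all $u$. Its *center* is $p=(x_p,v_p)$, its *vertices* are the points $p+Aa_i$, and its frame is given by $P:=\operatorname{rge}A$.

By Lemma 3.3, there is a unique mapping $g_\sigma:\mathbb R^n\to N$ such that
$$\operatorname{gph}g=\{p+Au+rg_\sigma(u):u\in\mathbb R^n\}.$$
It is nonexpansive, because $Q(s-s')\ge0$ for all $s,s'\in\operatorname{gph}g$. We measure how far $\sigma$ is from being inscribed in $\operatorname{gph}g$ by its *defect*
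$$e(\sigma,g):=\big(\mathbb E_i|g_\sigma(a_i)|^2\big)^{1/2}.$$
Nonexpansiveness of $g_\sigma$ gives
$$r|g_\sigma(u)|\le|z_P|+|z_N|\quad\text{whenever}\quad p+Au+z\in\operatorname{gph}g. \tag{4.2}$$

**Lemma 4.2.** *Suppose that $e(\sigma,g)\le\delta$. Put $\Lambda':=2\sqrt{n/\gamma'}$ and $s_i:=p+Aa_i+rg_\sigma(a_i)$. Then the distortion of the frame of $\sigma$ satisfies $M\le\Lambda'$, and*
$$\big(\mathbb E_i\|s_i-p\|^2\big)^{1/2}\le2\Lambda'r,\qquad\|g(x_p)-v_p\|\le3\Lambda'r.$$

*Proof.* As $s_i,s_j\in\operatorname{gph}g$, we have
$$\|s_i-s_j\|^2\le\frac2{\gamma'}Q(s_i-s_j)\le\frac{2r^2}{\gamma'}\|a_i-a_j\|^2.$$
Consider the identity $A(a_i-a_j)=s_i-s_j-r(g_\sigma(a_i)-g_\sigma(a_j))$. Taking quadratic means over all pairs $(i,j)$ and dividing by $\sqrt2$, we get
$$\|A\|_{\rm HS}\le r\sqrt{2n/\gamma'}+rM\delta.$$
Since $rM=\|A\|\le\|A\|_{\rm HS}$, it follows that $rM\le\|A\|_{\rm HS}\le\Lambda'r$. The quadratic mean of $\|s_i-p\|$ is therefore at most $\|A\|_{\rm HS}+rM\delta\le2\Lambda'r$. Finally, $\|g(x_p)-v_p\|\le\sqrt2\|s_i-p\|$ for every $i$. $\square$

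We now describe a procedure which reduces the defect. Consider pairs $U=(u,B)\in\mathbb R^n\times\mathbb R^{n\times n}$, and pairs $W=(w,C)$ with $w\in N$ and $C:\mathbb R^n\to N$ linear. Give both spaces the norm from (2.3). Norms and adjoints of maps into $N$ refer to $|\cdot|$. Define $G(U):=W$ by
$$g_\sigma(u+Ba_i)=w+Ca_i,\qquad i=0,\dots,n.$$
By (2.3), $G$ is nonexpansive and $\|G(0,I)\|=e(\sigma,g)$.

**Correction of $\sigma$.** Put $U_0:=(0,I)$, $W_0:=(0,0)$, and $p_0:=p$. For $k=0,\dots,K-1$, do the following.

(C1) Compute $G(U_k)$ with an error at most $\xi$. Let $V_k$ be the projection of the result onto $\mathbb B[0,\delta]$ if $k=0$, and onto $\mathbb B[V_{k-1},\|U_k-U_{k-1}\|]$ otherwise.

(C2) Put $W_{k+1}=(w_{k+1},C_{k+1}):=\lambda V_k$ and $B_{k+1}:=(I+C_{k+1}^*C_{k+1})^{1/2}$.

(C3) By one Newton step, find $p_{k+1}=p+Au_{k+1}+rw_{k+1}\in\Gamma$ with $Q(p_{k+1}-p_k)\le0$. Put $U_{k+1}:=(u_{k+1},B_{k+1})$.

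Return $\sigma^+:=(p_K,AB_K+rC_K)$.

Step (C3) is possible by Theorem 3.1, and its inequality means that $\|u_{k+1}-u_k\|\le|w_{k+1}-w_k|$. Since $B_K^2-C_K^*C_K=I$, the pair $\sigma^+$ is again a simplex of radius $r$.

**Theorem 4.3.** *Suppose that $e(\sigma,g)\le\delta$. Then, for any choices made in* (C3),
$$e(\sigma^+,g)\le\delta-\tau\quad\text{and}\quad\|p_k-p\|\le12n^{3/2}\Lambda'r\quad\text{for }k=0,\dots,K.$$
*Each execution of* (C1) *needs $O(n^3\log(2n/\gamma))$ values of $g$.*

*Proof.* For the analysis only, define $V_K$ and $W_{K+1}$ by the same rules.

*Step 1: evaluation errors.* We claim that
$$\|V_k-G(U_k)\|\le(k+1)\xi\quad\text{for }k=0,\dots,K. \tag{4.3}$$
The point $G(U_0)$ lies in $\mathbb B[0,\delta]$. For $k\ge1$, the distance from $G(U_k)$ to the ball in (C1) is at most $\|V_{k-1}-G(U_{k-1})\|$, because $G$ is nonexpansive. Projections onto balls are nonexpansive, so (4.3) follows by induction.

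*Step 2: lengths of the steps.* Put $d_k:=\|W_{k+1}-W_k\|$ and $c_k:=\|C_{k+1}-C_k\|_{\rm HS}$. Then $c_k\le d_k$ and $d_0\le\lambda\delta$.

For symmetric $B,B'\succeq I$, take the Hilbert–Schmidt inner product of $B^2-B'^2=B(B-B')+(B-B')B'$ with $B-B'$. This gives $2\|B-B'\|_{\rm HS}\le\|B^2-B'^2\|_{\rm HS}$. Hence, if $C_k$ and $C_{k+1}$ have norms at most $1/2$, then $\|B_{k+1}-B_k\|_{\rm HS}\le c_k/2$. In that case (C1)–(C3) yield
$$d_{k+1}^2\le\lambda^2\|U_{k+1}-U_k\|^2\le\lambda^2\big(d_k^2-\tfrac34c_k^2\big). \tag{4.4}$$

Suppose that $k<K$ and that $\|C_j\|_{\rm HS}\le1/2$ for all $j\le k$. Summing (4.4) over $j<k$ and using $c_k\le d_k$, we obtain $\frac34\sum_{j\le k}c_j^2\le\delta^2$. Thus
$$\|C_{k+1}\|_{\rm HS}\le\sum_{j\le k}c_j\le\delta\sqrt{4K/3}<1/2.$$
By induction, (4.4) holds for all $k<K$, and $\beta:=\|C_K\|_{\rm HS}\le1/2$.

In particular, $d_k\le\lambda^{k+1}\delta$. Therefore, for $k\le K$,
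$$\max\{\|u_k\|,|w_k|\}\le\ell:=K\delta(1-\lambda^{K+1}),\qquad 3n^{3/2}\le\ell\le6n^{3/2}. \tag{4.5}$$
Together with (2.2) and Lemma 4.2, this proves the bound on $\|p_k-p\|$.

Iterating (4.4) and using $\sum_{k<K}c_k^2\ge\beta^2/K$ and $\lambda^K\ge1/3$, we also get
$$d_K\le\lambda^K\Big(\lambda^2\delta^2-\frac{3\beta^2}{4K}\Big)^{1/2}\le\lambda^{K+1}\delta-\frac{\beta^2}{8K\delta}. \tag{4.6}$$

*Step 3: the gain provided by the simplex.* By (2.4), choose $j$ with $\langle u_K,a_j\rangle\ge\|u_K\|/\sqrt n$. Using (2.3), the equality $\|B_K\|_{\rm HS}^2=n+\beta^2$, and (4.5), we find
$$\begin{aligned}\mathbb E_i\|u_K+B_Ka_i-a_j\|^2&\le\|u_K\|^2-\frac{2\|u_K\|}{\sqrt n}+2n+1\\&\le\ell^2-\frac{2\ell}{\sqrt n}+3n\le\ell^2-\frac{\ell}{\sqrt n}\le\Big(\ell-\frac1{2\sqrt n}\Big)^2.\end{aligned}$$
Moreover, $|g_\sigma(a_j)|\le\sqrt{n+1}\,\delta\le1/(4\sqrt n)$. Comparing each value $g_\sigma(u_K+B_Ka_i)$ with $g_\sigma(a_j)$ gives
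$$\|G(U_K)\|\le\ell-\frac1{4\sqrt n}. \tag{4.7}$$

Now write
$$G(U_K)-W_K=K^{-1}G(U_K)+\lambda\big(G(U_K)-V_K\big)+(W_{K+1}-W_K).$$
Note that $\ell/K+\lambda^{K+1}\delta=\delta$ and $1/(4K\sqrt n)=2\tau$. Hence (4.1), (4.3), (4.6), and (4.7) imply
$$\|G(U_K)-W_K\|\le\delta-\frac{3\tau}2-\frac{\beta^2}{8K\delta}. \tag{4.8}$$

*Step 4: passage to the new frame.* Put $z_i:=g_\sigma(u_K+B_Ka_i)-w_K-C_Ka_i\in N$. Adding $rz_i$ to the $i$th vertex of $\sigma^+$ gives a point of $\operatorname{gph}g$. The quadratic mean of $|z_i|$ is the left-hand side of (4.8).

Let $P^+\oplus N^+$ be the frame of $\sigma^+$. The unit vectors of $P^+$ are $r^{-1}AB_Ku+C_Ku$ with $\|u\|=1$. So every $z\in N$ satisfies
$$|z_{P^+}|=\max_{\|u\|=1}[z,C_Ku]\le\beta|z|,\qquad |z_{N^+}|=\big(|z|^2+|z_{P^+}|^2\big)^{1/2}\le(1+\beta)|z|.$$
Applying (4.2) to $\sigma^+$, and then (4.8) and (4.1), we conclude that
$$\begin{aligned}e(\sigma^+,g)&\le(1+2\beta)\|G(U_K)-W_K\|\\&\le\delta-\frac{3\tau}2+2\beta\delta-\frac{\beta^2}{8K\delta}\le\delta-\frac{3\tau}2+8K\delta^3\le\delta-\tau.\end{aligned}$$

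*Step 5: the cost.* In (C1) it suffices to compute the $n+1$ values $g_\sigma(u_k+B_ka_i)$, each within $\xi$. By Step 2, each has norm at most
$$|g_\sigma(a_i)|+\|u_k\|+\|(B_k-I)a_i\|\le8n^{3/2}.$$
Apply Lemma 3.3 with $z:=p+A(u_k+B_ka_i)$, $R:=8n^{3/2}Mr$, and $\eta:=\xi r/M$, and return $(\tilde s-z)_N/r$. By (2.2), the error is at most $\xi$. Since $M^2\le4n/\gamma$, each value costs $O(n^2\log(2n/\gamma))$ evaluations of $g$. $\square$

**Remark 4.4.** All Newton steps of one correction use the matrix $H$ whose graph is $\operatorname{rge}A$. The vertices lie almost on $\operatorname{gph}g$, so $H$ plays the role of a secant matrix of $g$. The gain $\tau$ does not depend on $\gamma$, because (4.7) comes from the inscribed simplex and not from the Lipschitz constant.

## 5. Global convergence

**Theorem 5.1.** *Under the Standing assumptions, let $(x_0,y_0)\in\operatorname{gph}F$ with $f(x_0)+y_0\ne0$. There is a deterministic rule for computing $b_k$ and $H_k$ from $\kappa$, $L$, the previous iterates, and values of $f$, such that every sequence satisfying* (1.2) *and* (1.3) *has the following properties.*

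(i) *Each step needs $O(n^3\log(2n/\gamma))$ evaluations of $f$, and the next iterate always exists.*

(ii) *For each $\varepsilon\in(0,1)$ there is an index $k=O\big(n^{12}\log\frac{2n}{\gamma\varepsilon}\big)$, known to the method, such that*
$$\|f(x_k)+y_k\|\le\varepsilon\|f(x_0)+y_0\|.$$

(iii) *The sequence $(x_k)$ converges to a solution $\bar x$ of* (1.1). *With an absolute constant $c_0>0$,*
$$\limsup_{k\to\infty}\|x_k-\bar x\|^{1/k}\le1-c_0n^{-11}.$$

*Proof.* Put
$$v_0:=-y_0,\qquad r_0:=\|f(x_0)-v_0\|,\qquad\Lambda:=2\sqrt{n/\gamma},\qquad\alpha:=\frac{\tau}{16n},\qquad\rho:=\frac{\tau}{2\sqrt n}.$$
The method keeps a simplex $\sigma=(p,A)$ and a mapping $g=tf+c$, where $t\in(0,1]$ and $c\in\mathbb R^m$. Initially,
$$p:=(x_0,v_0),\qquad Au:=(r_0u,0),\qquad t=t_0:=\delta/\sqrt n,\qquad c:=v_0-t_0f(x_0).$$
Then $p\in\operatorname{gph}g$ and $|g_\sigma(a_i)|\le t_0\sqrt n$, so $e(\sigma,g)\le\delta$.

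In each *round*, we first replace $\sigma$ by its correction $\sigma^+$. We then make one of the following updates.

- *Phase I ($t<1$).* Put $\Delta:=\min\{\alpha(1-tL),\,1/t-1\}$ and replace $g$ by $g+\Delta(g-v_p)$. This multiplies $t$ by $1+\Delta$.
- *Phase II ($t=1$, $c\ne0$).* If $r<2\Lambda\|c\|/\tau$, replace $A$ by $(1+\rho)A$. Otherwise replace $c$ by $0$.
- *Phase III ($t=1$, $c=0$).* Replace $A$ by $(1-\rho)A$.

No update moves the center. Hence the Newton steps of successive corrections form one sequence satisfying (1.2) and (1.3).

*The defect is at most $\delta$ at the start of every round.* If this holds for some round, then Theorem 4.3 gives the defect at most $\delta-\tau$ after the correction. It remains to examine the updates.

In Phase I, apply Lemma 4.2 with $\gamma':=1-tL$. The update moves each point $s_i$ to a point of the new graph, by a vector of norm at most $\Delta\|s_i-p\|$. By (2.2) and (4.2), the defect increases by at most
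$$2M\Delta\cdot2\Lambda'\le16n\Delta/\gamma'\le\tau.$$
In the same way, the removal of $c$ in Phase II increases the defect by at most $2\Lambda\|c\|/r\le\tau$.

Replacing $A$ by $(1\pm\rho)A$ changes $g_\sigma(a_i)$ into $g_\sigma((1\pm\rho)a_i)/(1\pm\rho)$. The new defect is therefore at most
$$\frac{\delta-\tau+\rho\sqrt n}{1-\rho}=\frac{\delta-\tau/2}{1-\rho}\le\delta.$$
The claim follows by induction. Theorems 3.1 and 4.3 now give (i).

*The number of rounds.* In every round of Phase I, except possibly the last one, the quantity $t/(1-tL)$ is multiplied by
$$\frac{1+\alpha(1-tL)}{1-\alpha tL}\ge1+\alpha.$$
This quantity stays between $t_0$ and $1/\gamma$. Since $1/\alpha=O(n^{13/2})$, Phase I has $J=O(n^{13/2}\log(2n/\gamma))$ rounds.

The radius equals $r_0$ throughout Phase I. At its end, Theorem 4.3 gives $\|p-(x_0,v_0)\|\le12Jn^{3/2}\Lambda r_0$. Using Lemma 4.2, we obtain
$$\|c\|\le\|g(x_p)-v_p\|+\|f(x_p)-v_p\|\le3\Lambda r_0+r_0+\sqrt2\,\|p-(x_0,v_0)\|.$$
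The radius never exceeds $r_*:=\max\{r_0,4\Lambda\|c\|/\tau\}$, and the last two estimates show that $\log(r_*/r_0)=O(\log(2n/\gamma))$. Since $1/\rho=16nK=O(n^6)$, Phase II has $O(n^6\log(2n/\gamma))$ rounds.

In Phase III we have $g=f$. After $j$ rounds of this phase, Lemma 4.2 gives
$$\|f(x_p)-v_p\|\le3\Lambda r\le3\Lambda r_*(1-\rho)^j. \tag{5.1}$$
The right-hand side is at most $\varepsilon r_0$ for some $j=O(n^6\log(2n/(\gamma\varepsilon)))$. Each round contains $K=O(n^5)$ Newton steps, which proves (ii).

*Convergence.* All iterates of a round of radius $r$ lie within $12n^{3/2}\Lambda r$ of the center at which the round starts. In Phase III the radii decrease geometrically. Hence the iterates converge to a point of the closed set $\Gamma$, and by (5.1) this point lies in $\operatorname{gph}f$. The rate per Newton step is at most $(1-\rho)^{1/K}\le1-1/(16nK^2)$, which proves (iii). $\square$

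**Remark 5.2.** (i) Any known part of $f$ can be moved into $F$. Suppose that $f_0$ is continuous, that $f_0+F$ is globally metrically regular with a constant $\kappa$, and that $f-f_0$ is Lipschitz with a constant $L<1/\kappa$. Then Theorem 5.1 applies to the pair $f-f_0$ and $f_0+F$. In this form it is a quantitative version of the global Lyusternik–Graves theorem for generalized equations in Euclidean spaces.

(ii) The limiting case $\kappa L=1$ is covered when $f$ is bounded. Apply the theorem to $(1-\varepsilon)f$, so that $\gamma=\varepsilon$. After $O(n^{12}\log(2n/\varepsilon))$ Newton steps we obtain
$$\|f(x_k)+y_k\|\le\varepsilon\big(\|y_0\|+2\sup\nolimits_x\|f(x)\|\big).$$

(iii) Apart from Newton steps and evaluations of $f$, the method uses only linear algebra with matrices of order at most $n+m$, including square roots of positive definite matrices. The bounds in Theorem 5.1 do not depend on $m$.

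## 6. General set-valued approximations

Under the Standing assumptions, the ball $\mathcal H=\{H:\|H\|\le L\}$ has two properties. First,
$$f(x)\in f(u)+\mathcal H(x-u)\quad\text{for all }x,u\in\mathbb R^n. \tag{6.1}$$
Second, the mappings $H+F$ with $H\in\mathcal H$ are globally metrically regular with a common constant. We show that these two properties alone do not give a bound like that of Theorem 5.1. The proof encodes a hidden chain, a standard device in the theory of local search [2, 14], in a metrically regular inclusion.

**Theorem 6.1.** *Let $\nu\ge16$ be an integer, and let $\mathcal H$ be the set of diagonal $4\times4$ matrices with entries in $[-\nu^2,\nu^2]$. There are a mapping $F:\mathbb R^4\rightrightarrows\mathbb R^4$ with closed graph, a point $(x_0,y_0)\in\operatorname{gph}F$, and a finite family of mappings $f$ satisfying* (6.1), *with the following properties.*

(i) *For each $H\in\mathcal H$, the mapping $H+F$ is globally metrically regular with the constant $8\nu^4$.*

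(ii) *For each $f$ in the family,* (1.1) *has a solution and $\|f(x_0)+y_0\|\le2\nu^2$.*

(iii) *Suppose that a possibly randomized method knows $F$ and evaluates $f$ at most $(\nu-16)/32$ times. Then, for some $f$ in the family, its output $x$ satisfies $d(0,f(x)+F(x))<1/4$ with probability at most $1/3$.*

*Proof.* Put $D:=\nu^2$. We write $x^i$ for the coordinates of $x$ and divide the indices into the pairs $\{1,2\}$ and $\{3,4\}$.

*Construction of $F$.* A *run* is a pair of continuous functions $x,v:[0,\infty)\to\mathbb R^4$ with $x(0)=(1,1,1,1)$ which obeys two rules.

- Each $v^i$ is Lipschitz with the constant $1/(8D)$ on every interval where $x^i$ is constant.
- Time is divided into periods of length $D$, in which the two pairs are active alternately. The active pair performs the search described next. A coordinate of $x$ is constant unless the search moves it.

The search moves the first coordinate of the pair to the site $1$, at constant speed and in one unit of time. When a coordinate $x^i$ arrives at a site $\omega$, it *reads* the integer $b:=\lfloor v^i+1/2\rfloor$. If $\omega<b\le D$, the other coordinate of the pair moves to the site $b$ in the next unit of time and reads in turn. Otherwise the search stops. The sites increase, so the search ends within the period.

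Let $\Gamma$ be the closure of the set of all points $(x(s),v(s))$, over all runs and all $s\ge D$. Define $F$ by $\operatorname{gph}(-F)=\Gamma$. The run with $v\equiv0$ shows that we may take $x_0:=(1,1,1,1)$ and $y_0:=0$.

*Regularity.* Fix a run, a time $s\ge D$, a matrix $H\in\mathcal H$, and a vector $e\ne0$. Put $S:=8D\|e\|$. Continue the run after time $s$ by
$$v(s'):=v(s)+H(x(s')-x(s))+\min\{1,(s'-s)/S\}\,e,$$
with $x(s')$ determined by the search, one unit interval after another. Since $H$ is diagonal, this is a run. At time $s+S$ the vector $v-Hx$ has changed by $e$, while $x$ has moved by at most $DS=8D^2\|e\|$. By compactness, the same change of $v-Hx$, with the same bound, is possible from every point of $\Gamma$. This proves (i).

*A property of $\Gamma$.* At any time $s\ge D$, one pair holds the outcome of a completed search whose readings are at most $2D$ units of time old. The corresponding values $v^i$ differ from those readings by at most $1/2+1/4$. Hence there are an index $j$ and integers $\omega'\in[1,D]$ and $b\notin(\omega',D]$ such that
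$$x^j=\omega',\qquad|v^j-b|\le3/4.$$
Moreover, either $\omega'=1$, or there are an index $i$ and an integer $\omega\in[1,\omega')$ such that
$$x^i=\omega,\qquad|v^i-\omega'|\le3/4.$$
These conditions describe a closed set, so they hold at every point of $\Gamma$.

*The mappings $f$.* Let $\omega_1:=1$. For $l=2,\dots,\nu$, choose $\omega_l$ independently and uniformly from $\{(l-1)\nu+1,\dots,l\nu\}$. Put $h(\omega_l):=\omega_{l+1}$ for $l<\nu$ and $h:=0$ at all other integers, and interpolate linearly. The mapping
$$f(x):=(h(x^1),\dots,h(x^4))$$
satisfies (6.1), and $\|f(x_0)\|\le2D$. The run with $v(s)=f(x(s))$ yields a solution of (1.1). This proves (ii).

Suppose that $(x,v)\in\Gamma$ and $\|f(x)-v\|<1/4$. Since $h$ takes integer values at integers, the property of $\Gamma$ gives $h(\omega')\notin(\omega',D]$. It also gives $\omega'=1$ or $\omega'=h(\omega)$. Thus $\omega'$ belongs to the chain $(\omega_l)$ and has no successor in it. Hence some coordinate of $x$ equals $\omega_\nu$.

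*The lower bound.* Fix the random choices of the method. Each value of $f$ is determined by inspecting $h$ at eight integers. Counting the integer coordinates of the output as inspections too, we have at most $\nu/4$ inspections in all.

Call an inspection *premature* if it hits some $\omega_l$ before $\omega_{l-1}$ has been inspected. Suppose that none has been premature so far. Then each $\omega_l$ whose predecessor is uninspected is conditionally uniform on the uninspected sites of its block. So the next inspection is premature with probability at most $4/(3\nu)$.

Consequently, a premature inspection occurs with probability at most $1/3$. Without one, reaching $\omega_\nu$ takes at least $\nu$ inspections. Averaging over the random choices of the method proves (iii). $\square$

In Theorem 6.1 the dimension is fixed, and the regularity constant, the size of $\mathcal H$, and the required reduction of the residual are all polynomial in $\nu$. A bound of the type proved in Theorem 5.1 would therefore be polylogarithmic in $\nu$. In fact, $\Omega(\nu)$ evaluations are necessary.

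## 7. Concluding remarks

In Euclidean spaces, the hypotheses of the global Lyusternik–Graves theorem suffice for a Newton-type method whose rate per step depends only on the dimension. The non-uniqueness of the iterates is controlled by the single condition (1.3). For general convex families of regular linearizations, Theorem 6.1 rules out a polylogarithmic bound.

Several questions remain. The powers of $n$ are too large for practical use, and we do not know the correct ones. We have not treated local regularity assumptions, set-valued $f$, or the selection of super-linearly convergent sequences in [1, Theorem 4.3]. The proof depends on the symmetries of a quadratic form, and we do not know whether Theorem 5.1 has an analogue for other norms. Nor do we know whether a lower bound like that of Theorem 6.1 holds for underdetermined equations with $F\equiv0$.
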